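# How Far Can Guidance Move a Diffusion Model? A Sharp Conditional-PCA Bound for the Reverse SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance can make a diffusion model produce images that are very rare under the distribution it learned. A recent proposal is that this happens along the leading eigenvectors of the denoiser Jacobian $J$, the *conditional principal components*. We prove a sharp, nonperturbative form of this principle for the continuous-time reverse SDE with an ideal denoiser. For any bounded data distribution, and any guidance $u$ such that $u$ and $Ju$ are square integrable along the guided trajectory, the relative entropy of the output with respect to the data is at most

$$\tfrac12\|u\|^2-\tfrac12\big(\|u-Ju\|-\|Ju\|\big)_+^2 .$$

The first term is the classical Girsanov bound. The correction is nonzero exactly when the mean eigenvalue seen by the guidance is below one half. For every distribution of guidance energy over eigenvalues with mean at most one half and finite variance, the bound is optimal, already in dimension one. We also obtain two-sided estimates for guidance switching. Finally, we show that the bound fails for deterministic DDIM and for every sampler strictly between DDIM and DDPM.

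## 1 Introduction

How much can guidance change what a diffusion model draws, and through which directions? Theories of generalization explain why a trained model need not reproduce its training images (Kadkhodaie et al., 2024; Kamb & Ganguli, 2025). Guidance poses a further question. By extrapolating between conditions (Ho & Salimans, 2021) or changing the condition during sampling (Liew et al., 2022), one can routinely obtain combinations that the unguided model would almost never produce.

Anonymous (2026) propose a geometric explanation. The Jacobian of the ideal denoiser is a multiple of the covariance of the clean image given the noisy one. They argue that the intermediate image serves as a canvas, and that the leading eigenvectors of this covariance are the brushstrokes available to guidance. Their analysis linearizes a fixed number of late DDIM steps and is informative while the Jacobian changes little. They leave open when a switch generates the target distribution.

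A guided trajectory that reaches a rare image is far from this regime. Its Jacobian can rotate and change size by orders of magnitude. The standard tool that remains valid is Girsanov's theorem, which bounds the relative entropy of the output by the energy of the added drift (Föllmer, 1985; Lehec, 2013; Chen et al., 2023). That bound charges all directions equally. It cannot distinguish a push that changes the image from one that the sampler later erases as noise.

We determine how much of the energy must be erased. Distribute the energy of the guidance over the eigenvalues of the Jacobian at the moments when the guidance is applied, and call the resulting probability measure its *spectral profile*. For every profile of mean at most one half, we find the exact largest fraction of the energy that can reach the output.

**Contributions.** All results concern continuous-time sampling with an ideal base denoiser.

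- For the reverse SDE, we prove the inequality in the abstract (Theorem 5.1). It needs no smoothness, manifold or weak-guidance assumption. It also holds from an arbitrary intermediate image, with no assumption on the data.
- We prove that it is optimal for every spectral profile with finite variance and mean at most one half (Theorem 5.2).
- For compactly supported classes, we bound the error of a guidance switch from above and below (Theorem 6.1). A switch can generate the target even when the two noisy classes are almost perfectly distinguishable.
- We show that DDIM continues to apply the guidance after a switch (Proposition 6.3). For every sampler in the DDIM family other than DDPM, a switch can be asymptotically invisible to the Jacobian and still produce an exponentially rare sample (Theorem 6.4).

## 2 Creativity as Relative Entropy

Let $\mu_0$ be the law of the unguided output and $Q$ the law of the guided output. We call

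$$\mathcal N=\mathrm{KL}(Q\,\|\,\mu_0)$$

the *novelty* of the guidance. For every event $S$, data processing gives

$$Q(S)\,\log\frac1{\mu_0(S)}\le \mathcal N+\log 2. \tag{2.1}$$

If $S$ is an unusual composition, such as an eagle in the pose of a dog, making it typical requires novelty of about $\log(1/\mu_0(S))$. If $S$ is a change of layout that the unguided tail rarely makes, a bound on novelty shows that guidance preserves the layout. Novelty measures departure from the model's distribution. It does not measure visual quality.

## 3 The Guided Sampler

Let $\mu$ be a distribution on $\mathbb R^d$. We index time by the signal-to-noise ratio $\lambda$, as in stochastic localization (Eldan, 2013; Montanari, 2023). A noisy image $x_t=\alpha_tx+\sigma_tz$ corresponds to $\lambda=\alpha_t^2/\sigma_t^2$ and to the state $\theta=\alpha_tx_t/\sigma_t^2$. The posterior of the clean image is

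$$\rho_{\lambda,\theta}(dx)=\exp\Big(\theta\cdot x-\tfrac\lambda2|x|^2-\Phi(\lambda,\theta)\Big)\mu(dx),$$

where $\Phi$ normalizes. Its mean $m_\lambda(\theta)$ is the ideal denoiser. We write $\Sigma_\lambda(\theta)$ for its covariance and set

$$J_\lambda(\theta)=\lambda\,\Sigma_\lambda(\theta).$$

This is the Jacobian of the denoiser with respect to $x_t/\alpha_t$. It is positive semidefinite, and its eigenvalues may exceed one.

The guided reverse SDE, the continuous-time form of DDPM (Ho et al., 2020; Song et al., 2021b), is

$$d\theta_\lambda=\big(m_\lambda(\theta_\lambda)+u_\lambda\big)\,d\lambda+dW_\lambda,\qquad X=\lim_{\lambda\to\infty}\theta_\lambda/\lambda . \tag{3.1}$$

Here $W$ is a Brownian motion, and the *guidance* $u$ is any progressively measurable correction to the predicted clean image. Classifier-free guidance with weight $w$ has $u=w(m-m^{\varnothing})$, where $m^\varnothing$ is the unconditional denoiser. A switch from a source $\nu$ to the target $\mu$ at time $\lambda_*$ has $u=(m^\nu-m)\mathbf 1_{\lambda\le\lambda_*}$.

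We allow two ways to start, at a time $\lambda_0$.

- **From an intermediate image.** Here $\lambda_0>0$, and both $\theta_{\lambda_0}\in\mathbb R^d$ and $\mu$ are arbitrary.
- **From pure noise.** Here $\lambda_0=0$ and $\theta_0=0$. We assume $\int e^{\theta\cdot x}\mu(dx)<\infty$ for all $\theta$, which holds for bounded data.

In both cases the unguided output has law $\mu_0=\rho_{\lambda_0,\theta_{\lambda_0}}$. From pure noise, $\mu_0=\mu$.

For processes we write

$$\langle a,b\rangle=\mathbb E\int_{\lambda_0}^\infty a_\lambda\cdot b_\lambda\,d\lambda,\qquad \|a\|^2=\langle a,a\rangle .$$

The expectation and the matrices $J,\Sigma$ are taken along the guided trajectory. The *energy* of the guidance is $\mathcal E=\frac12\|u\|^2$. When it is finite, the limit $X$ exists and Girsanov's theorem gives

$$\mathcal N\le\mathcal E. \tag{3.2}$$

We recall the proof in Section B.1.

## 4 Efficient Guidance as a Fixed Point

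We first ask when (3.2) can be close to equality. Define the *tail operator*

$$(\mathcal Tu)_\lambda=\mathbb E\Big[\int_\lambda^\infty J_su_s\,\frac{ds}{s}\ \Big|\ \mathcal F_\lambda\Big],$$

where $\mathcal F_\lambda$ is the past at time $\lambda$. It multiplies the remaining guidance by the Jacobian and sums over the remaining noise levels.

**Proposition 4.1.** *For the sampler (3.1), if $\|u\|$ and $\|Ju\|$ are finite, then*

$$\mathcal N\le\mathcal E-\tfrac12\|u-\mathcal Tu\|^2 .$$

Guidance that wastes little energy must therefore be nearly unchanged by one step of power iteration with $\mathcal T$. Neither the time nor the Jacobian is frozen in this statement.

The proof, in Section B.2, uses the fact that many different guidances give the same image. Subtracting a process of size $O(\sqrt\lambda)$ from the trajectory leaves $X$ unchanged, but changes the guidance needed to follow it. The new guidance involves the denoiser at two different points, and might seem to require a Lipschitz bound. An exact identity for the relative entropy between the two posteriors removes this term. Only the Jacobian on the original trajectory remains.

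## 5 Novelty through Conditional PCA

For $u\ne0$, the *spectral profile* of $u$ is the probability measure on $[0,\infty)$ given by

$$\pi_u(S)=\frac{\|\mathbf 1_S(J)u\|^2}{\|u\|^2},$$

where $\mathbf 1_S(J)$ projects onto the eigenvectors with eigenvalues in $S$. For a profile $\pi$ with finite second moment, set

$$\Psi(\pi)=1-\left(\sqrt{\textstyle\int(1-j)^2\,\pi(dj)}-\sqrt{\textstyle\int j^2\,\pi(dj)}\right)_+^2 .$$

The two integrals differ by $1-2\int j\,d\pi$. Thus $\Psi(\pi)<1$ exactly when $\pi$ has mean below one half.

**Theorem 5.1 (Spectral bound).** *For the sampler (3.1), with either way of starting, if $\|u\|$ and $\|Ju\|$ are finite, then*

$$\mathcal N\le\tfrac12\|u\|^2-\tfrac12\big(\|u-Ju\|-\|Ju\|\big)_+^2=\Psi(\pi_u)\,\mathcal E .$$

*In particular $\mathcal N\le2\|u\|\,\|Ju\|$. If $\kappa=\|Ju\|/\|u\|\le\frac12$, then $\mathcal N\le4\kappa(1-\kappa)\,\mathcal E$.*

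The bound uses only two moments of the profile. Nevertheless, in the range where it improves on (3.2), knowing the entire profile gives nothing better.

**Theorem 5.2 (Optimality).** *Let $\pi$ be any probability measure on $[0,\infty)$ with finite second moment and mean at most one half. There are distributions $\mu_n$ on $\mathbb R$ and finite-energy guidances $u_n$, started from pure noise, such that*

$$\pi_{u_n}\to\pi\ \text{ in the Wasserstein distance }W_2,\qquad \mathcal N_n/\mathcal E_n\to\Psi(\pi).$$

*If $\pi$ is supported in $[0,1]$, the $\mu_n$ can be taken log-concave.*

We prove these theorems in Sections B.3 and C.

**The threshold one half.** Take $\mu=N(0,1)$ and guide it exactly to $N(c,1)$. Then $u=c/(1+\lambda)$ and $J=\lambda/(1+\lambda)$. We have $\mathcal Tu=u$ and $\mathcal N=\mathcal E=c^2/2$. The profile is uniform on $[0,1]$, so this example lies exactly at the threshold.

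**Preserving the canvas.** Start from any intermediate image, however unlikely it is under $\mu$. Let $S$ be the set of outputs with a different layout, and suppose $\mu_0(S)\le\delta<1$. By (2.1), the guided sampler changes the layout with probability at most

$$\frac{2\|u\|\,\|Ju\|+\log2}{\log(1/\delta)}.$$

Strong guidance therefore preserves a well-determined layout if its overlap with the conditional principal components is small enough.

**Small eigenvalues can assist large ones.** One might expect a bound $\mathcal N\le\langle u,f(J)u\rangle$ for some continuous $f$ of at most quadratic growth with $f(0)=0$. Theorem 5.2 rules out every such bound. For $\pi=(1-\varepsilon)\delta_0+\varepsilon\delta_1$, the ratio $\mathcal N/\mathcal E$ can approach $2\sqrt{\varepsilon(1-\varepsilon)}$, whereas the proposed bound would give $2\varepsilon f(1)$. Guidance in the kernel of $J$ creates no novelty by itself, but it can multiply the effect of a small amount of guidance along the leading components.

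## 6 Switching Between Distributions

Let the source $\nu$ and the target $\mu$ be compactly supported. Start from pure noise, follow the source until $\lambda_*$, and then follow the target. Let $q_*$ and $p_*$ be the laws of the state at $\lambda_*$ under the source and the target. Write $J^\nu$ for the source Jacobian, and define

$$\Delta=\mathbb E\int_0^{\lambda_*}|J^\nu_\lambda-J_\lambda|_F^2\,\frac{d\lambda}\lambda .$$

This measures how much the two conditional PCAs differ, in Frobenius norm.

**Theorem 6.1 (Switching).** *For the sampler (3.1) with $u=(m^\nu-m)\mathbf 1_{\lambda\le\lambda_*}$, we have $\mathcal E=\mathrm{KL}(q_*\|p_*)$ and*

$$\langle u,Ju\rangle-\tfrac12\Delta\ \le\ \mathcal N\ \le\ \Psi(\pi_u)\,\mathrm{KL}(q_*\|p_*).$$

Anonymous (2026) associate successful switches with *mixable* classes, which are indistinguishable at the switching time. For the reverse SDE, small $\mathrm{KL}(q_*\|p_*)$ is sufficient, but it is also enough for the classes to differ along sufficiently small eigenvalues of the target. Conversely, if the two conditional PCAs are close and the denoisers differ along their leading components, the output must depart from the target.

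The computation behind the lower bound also describes exact class conditioning.

**Corollary 6.2.** *Let $\mu,\nu$ be compactly supported with $0<\mathrm{KL}(\nu\|\mu)<\infty$, and take $\lambda_*=\infty$. Then $\mathcal N=\mathcal E$ and $\langle u,Ju\rangle=\frac12\|u\|^2+\frac12\Delta$.*

Take $\mu$ to be the full data distribution and $\nu$ one class. Exact class guidance then always sees a mean eigenvalue of the unconditional Jacobian of at least one half. This conclusion involves only single-time marginals, so it also holds along DDIM trajectories.

**Less stochastic samplers.** The DDIM family (Song et al., 2021a) has the continuous-time form

$$d\theta_\lambda=\Big((1-\gamma)\,m_\lambda(\theta_\lambda)+\gamma\,\frac{\theta_\lambda}\lambda\Big)d\lambda+\eta\,dW_\lambda,\qquad\gamma=\frac{1-\eta^2}2,\quad 0\le\eta\le1. \tag{6.1}$$

The case $\eta=1$ is DDPM and $\eta=0$ is deterministic DDIM. Without a switch, all members have the same marginals. The quantities $\mathcal E$, $\pi_u$ and $\Delta$ of a switch are therefore the same for all of them. The samplers differ in what happens afterward.

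**Proposition 6.3 (DDIM keeps guiding).** *Let $\mu,\nu$ be compactly supported. After the switch, run deterministic DDIM until a finite time $\Lambda$, and then draw $X$ from $\rho_{\Lambda,\theta_\Lambda}$. Along the trajectory, let*

$$\frac{dv}{d\lambda}=-\frac{(I+J)v}{2\lambda},\qquad v_{\lambda_*}=u_{\lambda_*}.$$

*Then $v_\lambda$ is a function of $(\lambda,\theta_\lambda)$. The state has the same marginals, and $X$ the same law, as under (3.1) with guidance $u$ before $\lambda_*$, guidance $v/2$ on $(\lambda_*,\Lambda]$, and none afterward. Theorem 5.1 applies to this extended guidance. Moreover,*

$$\mathcal N\ge\langle u,Ju\rangle-\tfrac12\Delta+\tfrac12\,\mathbb E\int_{\lambda_*}^\Lambda v\cdot Jv\,d\lambda .$$

DDIM thus stores the discrepancy between the classes and passes it through later Jacobians. The next result shows that this continuation cannot be omitted.

**Theorem 6.4 (Failure below DDPM).** *Fix $0\le\eta<1$. For each $L\ge3$ there are a point-mass source, a two-point target on $\mathbb R$ and a switching time such that, as $L\to\infty$:*

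1. *$\mathcal E=\Theta(L)$ and $\mathrm{TV}(q_*,p_*)\to1$, while $\|Ju\|$ and $\mathbb EJ_{\lambda_*}$ are $e^{-\Omega(L)}$.*
2. *The DDPM tail has $\mathcal N\to0$.*
3. *The tail (6.1) outputs a point of target probability at most $e^{-L}$ with probability tending to one. Hence it has $\mathcal N=\Omega(\mathcal E)$.*

*The implied constants depend only on $\eta$.*

Within the family (6.1), DDPM is therefore the only sampler for which $\|Ju\|/\|u\|\to0$ forces $\mathcal N/\mathcal E\to0$. The proofs for this section are in Section D.

## 7 Discussion

For the reverse SDE, the proposal that guidance acts through conditional PCA holds globally, and $\Psi$ gives its optimal quantitative form up to mean eigenvalue one half. For DDIM, the Jacobians up to the switch do not control the outcome. This is consistent with the local expansion of Anonymous (2026), whose error terms depend on the variation of the Jacobian.

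The results have four limitations. (1) For profiles of mean above one half, Theorem 5.1 reduces to (3.2), and we have not determined the optimal ratio for each such profile. (2) The matrix $J$ belongs to the ideal denoiser, and a learned Jacobian only estimates it. (3) Our norms are taken along the guided trajectory, so the training loss does not directly control them. (4) Finite-energy guidance can make rare images typical, but it cannot leave the support of the data.

## 8 AI Disclosure

The results and text of this paper were produced by an AI system. The paper contains no experiments, and the proofs have not been machine-checked.

## A Additional Related Work

Several recent papers study the loss in the Girsanov bound. Khelifa et al. (2026) improve it by retaining only the gradient component of a score error. Switching and classifier-free guidance with ideal denoisers are already gradient fields, so this projection does not reduce them. Metzer et al. (2026) split the path cost of classifier-free guidance into a cost for the endpoint and a cost for the route. Theorem 5.1 gives a spectral lower bound on the resulting gap $\mathcal E-\mathcal N$, for arbitrary guidance. Giapitzakis et al. (2026) control errors in individual statistics through the Dirichlet energies of their posterior expectations. We know of no earlier result giving the optimal dependence of the output's relative entropy on the Jacobian spectrum.

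Other work studies the spectrum itself. Kadkhodaie et al. (2024) and Graikos et al. (2026) examine denoiser Jacobians through the covariance identity. Li et al. (2025) describe classifier-free guidance by contrastive principal components in linear models. Li & Chen (2024) use the indistinguishability of noisy subpopulations to locate the times at which features emerge.

Our proofs use several known ideas. Shifting a trajectory and paying for the shift by Girsanov's theorem appears in Arnaudon et al. (2006) and Altschuler & Chewi (2025). Lemma B.3 is a classical form of Hardy's inequality (Brown et al., 1965). Identity (D.1) is an integrated form of the evolution of relative Fisher information under heat flow (see Wibisono, 2025). The new steps are the shift inequality of Lemma B.2, its optimization, and the matching constructions.

## B Proof of the Spectral Bound

### B.1 Preliminaries

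Under either starting assumption, $\Phi$ is smooth on $[\lambda_0,\infty)\times\mathbb R^d$. Differentiating under the integral gives

$$\nabla\Phi=m,\qquad\nabla^2\Phi=\Sigma,\qquad\partial_\lambda\Phi=-\tfrac12\big(\operatorname{tr}\Sigma+|m|^2\big).$$

By Itô's formula, every solution of (3.1) satisfies

$$d\Phi=\big(\tfrac12|m|^2+m\cdot u\big)d\lambda+m\cdot dW,\qquad dm=\Sigma\,(u\,d\lambda+dW). \tag{B.1}$$

Let $X\sim\mu_0$ and let $Z$ be an independent Brownian motion. By the innovation theorem, $\theta_{\lambda_0}+(\lambda-\lambda_0)X+Z_{\lambda-\lambda_0}$ is a weak solution of the unguided equation. The drift is locally Lipschitz, so this equation has a unique, nonexploding solution from every starting point. Let $P$ be its path law.

**Lemma B.1 (Girsanov bound).** *If $\|u\|<\infty$, then $X$ exists almost surely and $\mathcal N\le\frac12\|u\|^2$.*

*Proof.* Let $\tau_n$ be the first time at which $\int|u|^2\,d\lambda$ reaches $n$. Let $\theta^n$ follow $\theta$ until $\tau_n$ and the unguided equation afterward. Novikov's condition holds, so Girsanov's theorem and data processing give $\mathrm{KL}(\mathrm{law}(\theta^n)\|P)\le\frac12\|u\|^2$.

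Since $\theta^n=\theta$ with probability tending to one, lower semicontinuity gives the same bound for $\theta$. In particular its law is absolutely continuous with respect to $P$, so $X$ exists. Data processing completes the proof. ∎

### B.2 Shifting the trajectory

For a progressively measurable process $a$, define

$$D_\lambda=\int_{\lambda_0}^\lambda a_s\,ds,\qquad (Ha)_\lambda=\frac{D_\lambda}\lambda .$$

Hardy's inequality, which also follows from Lemma B.3, gives $\|Ha\|\le2\|a\|$.

**Lemma B.2 (Shift inequality).** *If $\|u\|$, $\|Ju\|$ and $\|a\|$ are finite, then*

$$\mathcal N\le\tfrac12\|u-a\|^2+\langle Ha,Ju\rangle .$$

*Proof.* Put $\tilde\theta=\theta-D$, and abbreviate $m=m_\lambda(\theta_\lambda)$ and $\tilde m=m_\lambda(\tilde\theta_\lambda)$. The process $\tilde\theta$ solves (3.1), from the same starting point, with guidance

$$\tilde u=m-\tilde m+u-a .$$

By Cauchy–Schwarz, $D_\lambda=O(\sqrt\lambda)$ almost surely. Hence $\tilde\theta$ has the same output as $\theta$. By Lemma B.1, it suffices to bound $\frac12\|\tilde u\|^2$ by the stated expression.

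Consider

$$G_\lambda=\Phi(\lambda,\tilde\theta_\lambda)-\Phi(\lambda,\theta_\lambda)+m\cdot D_\lambda=\mathrm{KL}\big(\rho_{\lambda,\theta_\lambda}\|\rho_{\lambda,\tilde\theta_\lambda}\big).$$

It is nonnegative, and $G_{\lambda_0}=0$. Apply (B.1) to both trajectories. With $\Sigma=\Sigma_\lambda(\theta_\lambda)$, the drift of $G$ is

$$\begin{aligned}
&\tfrac12|\tilde m|^2+\tilde m\cdot\tilde u-\tfrac12|m|^2-m\cdot u+m\cdot a+D\cdot\Sigma u\\
&\quad=-\tfrac12|m-\tilde m|^2-(m-\tilde m)\cdot(u-a)+D\cdot\Sigma u\\
&\quad=-\tfrac12|\tilde u|^2+\tfrac12|u-a|^2+Ha\cdot Ju .
\end{aligned}$$

Choose bounded stopping times $\tau_n\uparrow\infty$ that reduce the local martingale part of $G$. Since $G_{\tau_n}\ge0$,

$$\tfrac12\,\mathbb E\int_{\lambda_0}^{\tau_n}|\tilde u|^2\,d\lambda\le\mathbb E\int_{\lambda_0}^{\tau_n}\Big(\tfrac12|u-a|^2+Ha\cdot Ju\Big)d\lambda .$$

Let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. ∎

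*Proof of Proposition 4.1.* By Fubini's theorem and conditioning, $\langle Ha,Ju\rangle=\langle a,\mathcal Tu\rangle$ for every progressively measurable $a$ of finite norm. The dual form of Hardy's inequality gives $\|\mathcal Tu\|\le2\|Ju\|$. Taking $a=u-\mathcal Tu$ in Lemma B.2 yields

$$\mathcal N\le\langle u,\mathcal Tu\rangle-\tfrac12\|\mathcal Tu\|^2=\tfrac12\|u\|^2-\tfrac12\|u-\mathcal Tu\|^2. \qquad\blacksquare$$

### B.3 Choosing the shift

**Lemma B.3.** *If $\|a\|<\infty$, then $\|a-Ha\|\le\|a\|$.*

*Proof.* Along each path,

$$\frac{d}{d\lambda}\frac{|D_\lambda|^2}{\lambda}=|a|^2-|a-Ha|^2 .$$

The quantity $|D_\lambda|^2/\lambda$ is nonnegative and at most $\int_{\lambda_0}^\lambda|a|^2$, so it vanishes as $\lambda\downarrow\lambda_0$. Integrate and take expectations. ∎

*Proof of Theorem 5.1.* Put $b=u-Ju$. Lemmas B.2 and B.3 give

$$\begin{aligned}
\mathcal N&\le\tfrac12\|u\|^2+\tfrac12\|a\|^2-\langle a,b\rangle-\langle a-Ha,Ju\rangle\\
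&\le\tfrac12\|u\|^2+\tfrac12\|a\|^2-\langle a,b\rangle+\|a\|\,\|Ju\| .
\end{aligned}$$

If $\|b\|\le\|Ju\|$, take $a=0$. Otherwise take $a=(\|b\|-\|Ju\|)\,b/\|b\|$. This proves the main inequality.

If $\kappa\le\frac12$, the triangle inequality gives $\|b\|-\|Ju\|\ge(1-2\kappa)\|u\|$. Hence $\mathcal N\le4\kappa(1-\kappa)\mathcal E\le2\|u\|\|Ju\|$. If $\kappa>\frac12$, then $\mathcal N\le\mathcal E\le2\|u\|\|Ju\|$. ∎

## C Proof of Optimality

We prove Theorem 5.2 by choosing a trajectory first, and then building a distribution whose Jacobian has the prescribed values along it.

### C.1 Allocating time to eigenvalues

The function $\Psi$ is continuous in $W_2$. By approximation and a diagonal argument, we may assume

$$\pi=\sum_{i=1}^r\pi_i\delta_{j_i},\qquad \pi_i>0,\qquad 0<j_1<\dots<j_r,$$

with mean at most one half. We may keep $j_r\le1$ if the original profile is supported in $[0,1]$.

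Let $A^2=\sum\pi_ij_i^2$ and $B^2=\sum\pi_i(1-j_i)^2$, so that $0<A\le B$. Define

$$\varphi_i=\frac1{\sqrt{2+2c}}\Big(\frac{j_i}A+\frac{1-j_i}B\Big),\qquad c=\frac{\sum\pi_ij_i(1-j_i)}{AB}.$$

The bracket is positive because $A\le B$, and its squared norm in $L^2(\pi)$ is $2+2c$. Thus $\varphi_i>0$ and $\sum\pi_i\varphi_i^2=1$. Direct calculation gives

$$\alpha:=\sum\pi_i\varphi_ij_i=A\sqrt{\tfrac{1+c}2}>0,\qquad\beta:=\sum\pi_i\varphi_i(1-j_i)=B\sqrt{\tfrac{1+c}2}>0 .$$

Since $A^2+B^2+2ABc=1$,

$$4\alpha\beta=2AB(1+c)=1-(B-A)^2=\Psi(\pi). \tag{C.1}$$

Fix $T>1$ and divide $[1,T]$ into $k$ equal cells. Divide each cell into consecutive intervals of relative lengths $\pi_1\varphi_1^2,\dots,\pi_r\varphi_r^2$. On the $i$th interval of a cell with left endpoint $\ell$, put

$$j(\lambda)=j_i,\qquad h(\lambda)=\ell^{-1/2}/\varphi_i .$$

On $[0,1)$ put $h=0$ and $j=j_1$. On $[1,T]$, the function $h$ lies between positive constants $h_-$ and $h_+$ that do not depend on $k$. As $k\to\infty$, we have the weak limits

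$$jh\rightharpoonup\alpha\lambda^{-1/2},\qquad(1-j)h\rightharpoonup\beta\lambda^{-1/2},\qquad h^2\mathbf 1_{j=j_i}\rightharpoonup\pi_i\lambda^{-1} \tag{C.2}$$

on $[1,T]$. By uniform boundedness, their integrals against a fixed continuous function converge uniformly over subintervals.

### C.2 The potential

For $0\le\lambda\le T$, define

$$x(\lambda)=\int_0^\lambda\frac{jh}{s}\,ds,\qquad\psi(\lambda)=\int_0^\lambda(1-j)h\,ds,\qquad\vartheta(\lambda)=\lambda x(\lambda)+\psi(\lambda).$$

Then $\vartheta'=x+h$, and $x$ is increasing and bi-Lipschitz on $[1,T]$. Let $V$ be the $C^1$ function on $\mathbb R$ with

$$V(0)=0,\qquad V'(x(\lambda))=\psi(\lambda)\ \ (1\le\lambda\le T),\qquad V''=1\ \text{ outside }[0,x(T)].$$

Its derivative is Lipschitz. Away from finitely many points, $V''(x(\lambda))=\lambda(1-j)/j$ for $1\le\lambda\le T$. In particular, $V$ is convex if $j_r\le1$.

Let $F_\lambda(z)$ be $V(z)+\frac\lambda2z^2-\vartheta(\lambda)z$ minus its value at $z=x(\lambda)$. Then $F_\lambda'(x(\lambda))=0$. For all but finitely many $\lambda\in[1,T]$,

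$$F_\lambda''(x(\lambda))=\lambda/j(\lambda). \tag{C.3}$$

**Lemma C.1.** *For each sufficiently large $k$, there are $c_1,c_2>0$ such that*

$$c_1(z-x(\lambda))^2\le F_\lambda(z)\le c_2(z-x(\lambda))^2\qquad(z\in\mathbb R,\ 0\le\lambda\le T).$$

*Proof.* The upper bound holds because $V'$ is Lipschitz.

Suppose first that $\lambda\le1$. Then $x(\lambda)=0$ and $F_\lambda\ge V$. Within each cell, $\psi$ first increases and then possibly decreases, and its net increment is positive because $\beta>0$. Hence $\psi>0$ on $(1,T]$. The function $V'(z)/z$ is therefore positive and continuous for $z\neq0$. It has positive limits at $0^\pm$, since $j_1\le\frac12$, and at $\pm\infty$. It is thus bounded below by a positive constant, which gives the claim.

Now suppose $1\le\lambda\le T$. For $s\in[1,T]$,

$$F_\lambda'(x(s))=\int_\lambda^s\Big(1-j(t)+j(t)\frac\lambda t\Big)h(t)\,dt .$$

Put $\delta=1/(2j_r)$. The bracket is at least $\frac12$ whenever $1\le t\le\lambda+\delta$. So for $s\le\lambda+\delta$, the integral has the sign of $s-\lambda$ and size at least $h_-|s-\lambda|/2$.

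For $s>\lambda+\delta$, the interval $[\lambda,\lambda+\delta]$ contributes at least $h_-\delta/2$. By (C.2), the remainder converges, uniformly in $\lambda$ and $s$, to

$$\int_{\lambda+\delta}^s(\beta+\alpha\lambda/t)\,t^{-1/2}\,dt\ge0 .$$

For large $k$, the whole integral is therefore at least $h_-\delta/4$.

Since $x$ is Lipschitz, $F_\lambda'(z)/(z-x(\lambda))$ has a uniform positive lower bound on $[0,x(T)]$. Outside this interval $F_\lambda''\ge1$, so such a bound holds on $\mathbb R$. Integrating proves the lemma. ∎

### C.3 The guided process

For large $n$, let

$$\mu_n(dz)\propto\exp\big(-nV(z/\sqrt n)\big)\,dz .$$

This distribution has Gaussian tails. Use the guidance $u_\lambda=\sqrt n\,\vartheta'(\lambda)-m_\lambda(\theta_\lambda)$ for $\lambda\le T$, and zero afterward. Up to time $T$, the solution of (3.1) is exactly

$$\theta_\lambda=\sqrt n\,\vartheta(\lambda)+W_\lambda .$$

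Under the posterior at this state, $\zeta=z-\sqrt n\,x(\lambda)$ has density proportional to

$$\exp\Big(W_\lambda\zeta-nF_\lambda\big(x(\lambda)+\zeta/\sqrt n\big)\Big). \tag{C.4}$$

By Lemma C.1, the integral of (C.4) is bounded below by a positive constant. Also, (C.4) is at most $e^{-c_1\zeta^2/2}$ when $|\zeta|\ge2|W_\lambda|/c_1$. Hence the $p$th absolute posterior moment of $\zeta$ is at most $C_p(1+|W_\lambda|)^p$, uniformly in $n$ and $\lambda\le T$.

We have $u=\sqrt n\,h-\bar\zeta$, where $\bar\zeta$ is the posterior mean of $\zeta$. Thus $u/\sqrt n\to h$ in $L^p$ of time and probability, for every finite $p$. Similarly, $J=\lambda\operatorname{Var}(\zeta)$ is bounded in each of these spaces. By (C.3) and dominated convergence in (C.4), $J_\lambda\to j(\lambda)$ for almost every $\lambda\in[1,T]$. For every continuous $f$ of at most quadratic growth, it follows that

$$\frac1n\langle u,f(J)u\rangle\to\int_1^Tf(j)\,h^2\,d\lambda . \tag{C.5}$$

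Given the state at $T$, the output is a draw from the posterior. It therefore lies in

$$S=\{z:|z-\sqrt n\,x(T)|\le n^{1/4}\}$$

with probability tending to one. The normalizing constant of $\mu_n$ is bounded below, so $\mu_n(S)\le\exp(-nV(x(T))+O(n^{3/4}))$. By (2.1),

$$\liminf_{n\to\infty}\frac{\mathcal N}n\ge V(x(T))=\int_1^T\psi\,\frac{jh}\lambda\,d\lambda . \tag{C.6}$$

Now let $k\to\infty$. By (C.2) and (C.5), the limiting profile tends to $\pi$ in $W_2$, and the limit of $\mathcal E/n$ tends to $\frac12\log T$. Since $\psi\to2\beta(\sqrt\lambda-1)$ uniformly on $[1,T]$, the right side of (C.6) tends to

$$2\alpha\beta\int_1^T(\sqrt\lambda-1)\lambda^{-3/2}\,d\lambda\ge2\alpha\beta(\log T-2).$$

Finally let $T\to\infty$ and choose a diagonal sequence. By (C.1), $\liminf\mathcal N/\mathcal E\ge\Psi(\pi)$. Theorem 5.1 and the continuity of $\Psi$ give the matching upper bound. This proves Theorem 5.2. ∎

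## D Proofs for Guidance Switching

Let $p_\lambda$ be the density of $\lambda X+Z_\lambda$ with $X\sim\mu$. It equals $e^{\Phi}$ times the $N(0,\lambda I)$ density, so $\nabla\log p_\lambda=m-\theta/\lambda$. For compactly supported distributions, the denoisers and all their spatial derivatives are bounded. The stochastic integrals in Section D.1 are therefore martingales.

### D.1 The stochastic switch

**Lemma D.1.** *Let $\theta$ have density $q=rp_\lambda$, where $\log r$ is smooth with bounded gradient, and draw $X\sim\rho_{\lambda,\theta}$. Then*

$$\mathrm{KL}(\mathrm{law}(X)\|\mu)\ge\mathrm{KL}(q\|p_\lambda)-\tfrac\lambda2\,\mathbb E|\nabla\log r(\theta)|^2 .$$

*Proof.* The pair $(X,\theta)$ has density $r(\theta)$ with respect to $\mu(dx)\,N(\lambda x,\lambda I)(d\theta)$. The chain rule gives

$$\mathrm{KL}(q\|p_\lambda)=\mathrm{KL}(\mathrm{law}(X)\|\mu)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta\mid X)\,\|\,N(\lambda X,\lambda I)\big).$$

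Each conditional law has density proportional to $r$ with respect to its Gaussian reference. The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds the last term by $\frac\lambda2\mathbb E|\nabla\log r|^2$. ∎

*Proof of Theorem 6.1.* Before the switch, the state has density $r_\lambda p_\lambda$, with $\log r=\Phi^\nu-\Phi$ and $\nabla\log r=u$. The trajectory is unguided for $\nu$ and has guidance $u$ for $\mu$. Applying (B.1) to both distributions gives

$$d\log r=\tfrac12|u|^2d\lambda+u\cdot dW,\qquad du=-\Sigma u\,d\lambda+(\Sigma^\nu-\Sigma)\,dW .$$

The first identity gives $\mathrm{KL}(q_*\|p_*)=\mathcal E$, so the upper bound is Theorem 5.1. The second, with Itô's formula for $\lambda|u|^2$, gives

$$\lambda_*\,\mathbb E|u_{\lambda_*}|^2=\|u\|^2-2\langle u,Ju\rangle+\Delta . \tag{D.1}$$

Substituting (D.1) into Lemma D.1 gives the lower bound. ∎

*Proof of Corollary 6.2.* By Theorem 6.1 and data processing, the energy up to any finite time is at most $\mathrm{KL}(\nu\|\mu)=\mathcal N$. Together with (3.2), this gives $\mathcal E=\mathcal N<\infty$. Hence $\lambda\,\mathbb E|u_\lambda|^2\to0$ along some sequence $\lambda\to\infty$. Pass to the limit in (D.1) by monotone convergence. Both sides of the resulting identity may be infinite. ∎

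### D.2 The deterministic tail

*Proof of Proposition 6.3.* The DDIM velocity is

$$b=\tfrac12(m+\theta/\lambda)=m-\tfrac12\nabla\log p_\lambda,\qquad\nabla b=\frac{I+J}{2\lambda}.$$

On $[\lambda_*,\Lambda]$, its flow and inverse flow have bounded first and second derivatives. The flow transports both $p_\lambda$ and the density $q_\lambda$ of the switched state. Therefore $r_\lambda=q_\lambda/p_\lambda$ is constant along trajectories, and $\mathrm{KL}(q_\Lambda\|p_\Lambda)=\mathrm{KL}(q_*\|p_*)$.

The field $\nabla\log r_\lambda$ is bounded and Lipschitz. Differentiating $\partial_\lambda\log r+b\cdot\nabla\log r=0$ shows that it solves the equation defining $v$. Thus $v=\nabla\log r$.

Since $b=m+\frac12v-\frac12\nabla\log q$, the continuity equation for $q$ reads

$$\partial_\lambda q=-\operatorname{div}\big(q\,(m+\tfrac12v)\big)+\tfrac12\operatorname{div}\nabla q .$$

This is the Fokker–Planck equation of (3.1) with guidance $v/2$. Its probability solution is unique because the drift is bounded and Lipschitz. The marginals therefore agree, and so do the output laws.

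Finally, along DDIM trajectories,

$$\frac d{d\lambda}\big(\lambda|v|^2\big)=-v\cdot Jv .$$

Combining this with (D.1) and with Lemma D.1 at time $\Lambda$ gives the lower bound. ∎

### D.3 A switch that the Jacobian misses

*Proof of Theorem 6.4.* Here $0<\gamma\le\frac12$. Put $s_0=4^{-1/\gamma}$, and take

$$\nu=\delta_{1/s_0},\qquad\mu=\frac{\delta_0+e^{-L}\delta_1}{1+e^{-L}},\qquad\lambda_*=Ls_0 .$$

The target denoiser is $m_\lambda(\theta)=\operatorname{sigmoid}(\theta-\lambda/2-L)$, and $\Sigma=m(1-m)$.

Before the switch, $\theta_\lambda\sim N(\lambda/s_0,\lambda)$. The argument of the sigmoid has mean at most $-Ls_0/2$ and variance at most $Ls_0$. A Gaussian tail bound gives $\mathbb Em\le2e^{-Ls_0/32}$. Also $1/s_0-1\le u\le1/s_0$. Thus $\mathcal E=\Theta(L)$, while $\|Ju\|$ and $\mathbb EJ_{\lambda_*}$ are $e^{-\Omega(L)}$. We have $q_*=N(L,Ls_0)$, and $p_*$ is within $e^{-L}$ of $N(0,Ls_0)$ in total variation. This proves (1). Statement (2) follows from $\mathcal N\le2\|u\|\|Ju\|$.

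For (3), rescale by $s=\lambda/L$ and $y_s=\theta_{Ls}/L$. For a Brownian motion $\widetilde W$, equation (6.1) becomes

$$d(s^{-\gamma}y_s)=s^{-\gamma}\big((1-\gamma)m\,ds+\eta L^{-1/2}d\widetilde W_s\big). \tag{D.2}$$

We have $y_{s_0}\to1$ in probability, $s_0^{-\gamma}=4$ and $m\ge0$. Hence $y_1\ge3$ with probability tending to one. Also with probability tending to one,

$$\eta L^{-1/2}|\widetilde W_s-\widetilde W_1|\le\tfrac14+\tfrac{s-1}{10}\qquad\text{for all }s\ge1 .$$

Work on the intersection of these events, and put $\ell_s=y_s-s/2-1$. Then $m=\operatorname{sigmoid}(L\ell_s)$ and $\ell_1\ge\frac32$. As long as $\ell_s\ge1$, we have $m\ge0.9$ and $y_s/s\ge\frac12$. The drift of $\ell$ is then

$$(1-\gamma)m+\gamma\,\frac{y_s}{s}-\frac12\ge0.4\,(1-\gamma)\ge0.2 .$$

Consequently $\ell_s\ge\frac54+\frac{s-1}{10}$ up to the first time at which $\ell$ reaches $1$, so that time never occurs. Thus $m\to1$. The noise term $s^\gamma\int_1^st^{-\gamma}d\widetilde W_t$ is $o(s)$ almost surely, and integrating (D.2) gives $y_s/s\to1$.

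The output is therefore the point $1$ with probability tending to one. Its target probability is at most $e^{-L}$, so (2.1) gives $\mathcal N\ge(1-o(1))L=\Omega(\mathcal E)$. ∎
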